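\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Sfer}{\mathbb S}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\inte}{{\rm int}\, }
\newcommand{\aff}{{\rm aff}\, }
\newcommand{\Coneone}{{\rm C}^{1,1}}
\newcommand{\UC}{\mathcal{UC}^2}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\der}[2]{{\rm D}{#1}({#2})}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title[A converse of the convexity principle]{A converse of the convexity
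principle for uniformly convex sets, with a nonlinear open mapping theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\X$ be a Banach space with modulus of convexity of power type $2$.
Near a regular point, a $\Coneone$ mapping on $\X$ carries all uniformly
convex sets with a large enough quadratic modulus onto convex sets. This paper
studies the continuous mappings that have this property near every point of a
connected open set. No smoothness, openness or injectivity is assumed. The main
result is an alternative: either such a mapping locally takes its values in
$\sigma$-compact sets, or it has a locally log-Lipschitz derivative, whose range
is a fixed subspace containing all increments of the mapping. Consequently, if
$\X$ is separable, the target Banach space is infinite-dimensional and the
image has an interior point, then the mapping is open at a linear rate around
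every point. This fails for mappings into the plane. By the same method,
every continuous mapping of an arbitrary normed space onto an
infinite-dimensional Banach space that carries convex sets onto convex sets is
shown to be affine.
\end{abstract}

\maketitle


\section{Introduction}

Convexity is an affine notion, and nonlinear mappings usually destroy it.
B.T. Polyak found an important exception: a $\Coneone$ mapping between Hilbert
spaces sends small balls centered at a regular point onto convex sets
\cite{Poly01}. His principle was carried over to Banach spaces with modulus of
convexity of power type $2$ in \cite{BBPP12,Uder13}. A. Uderzo \cite{Uder17}
then replaced balls by arbitrary uniformly convex sets with a large enough
quadratic modulus, and derived existence and duality theorems for nonconvex
optimization problems. Further sufficient conditions for the convexity of
nonlinear images were obtained by Ledyaev \cite{Ledy19} and Ivanov
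\cite{Ivan20}. The principle of Polyak and Uderzo rests on two hypotheses,
smoothness and openness at a linear rate. To understand the phenomenon, one
should know whether convexity can persist without them.

Results in this direction are known for mappings between vector spaces that
preserve the convexity of \emph{all} convex sets. If its range is not
contained in a line, such a mapping is affine as soon as it is injective
\cite{MeyKay73}, or G\^ateaux differentiable \cite{Scho81}, or maps each open
segment into the open segment joining the images of its endpoints
\cite{Pale12}. Continuity alone is not enough. Solving a problem from the
1980s, Paszkiewicz \cite{Pasz24} constructed a continuous plane curve that maps
every nondegenerate interval onto a convex set with nonempty interior (see
Section 1.2 of that paper for the history). Composed with a linear functional,
this curve gives a convexity preserving mapping that is neither smooth nor
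open on any open set.

The present paper shows that such behaviour requires locally $\sigma$-compact
ranges, even when convexity is preserved only for the small uniformly
convex sets of \cite{Uder17}. Let the domain space have modulus of convexity of
power type $2$, and let $f$ be continuous and preserve the convexity of those
sets near $x_0$. If no neighbourhood of $x_0$ is mapped into a
$\sigma$-compact set, then near $x_0$ the mapping $f$ has a log-Lipschitz
derivative with constant range, and this range contains the increments of $f$
(Theorem \ref{thm:main}). In particular, if the target is infinite-dimensional
and the neighbourhoods of $x_0$ have images with nonempty interior, then
$\der{f}{x_0}$ exists and is onto. In this setting, therefore, the regularity
hypothesis of \cite{Uder17} is necessary, and the smoothness hypothesis is
necessary up to a logarithm. The result can be read as an open mapping theorem
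in which linearity is replaced by the persistence of convexity (Corollary
\ref{cor:omt}). It depends on the class of sets introduced in \cite{Uder17}:
it is false if only balls are tested.

The proof starts from the preimage $E$ of a closed convex set. If a thin
spindle meets $E$ only at its two tips, then $f$ takes the same value at both.
By following nearest points of $E$ along a path, this equality extends to
the endpoints of any path that runs outside $E$ and is surrounded by $E$. If
some scalarization of $f$ has a suitable pit, it follows that the image of a
whole ball is affinely spanned by the image of one segment. If no scalarization
has a pit, then all their level sets have bounded curvature, and a quantitative
form of the classical M\"obius net construction yields smoothness.

Section \ref{Sec:2} fixes the terminology and contains the auxiliary facts on
uniformly convex sets and on approximately projective mappings. The main result
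is proved and discussed in Section \ref{Sec:3}. Section \ref{Sec:4} applies the
method to mappings that preserve all convex sets, and draws a consequence for
constrained optimization.


\section{Notations and preliminaries}  \label{Sec:2}

All spaces are real. The closed ball with center $x$ and radius $r$ is
$\ball{x}{r}$. The unit ball of $\X$ is $\B$, and the unit sphere of $\X^*$ is
$\Sfer^*$. We write $\aff S$ for the affine hull of $S$, with no closure taken.
The affine hull of a $\sigma$-compact set is $\sigma$-compact. For
$x\in\X$, $n\in\Sfer^*$ and $r>0$ put
$$
  P(x,n,r)=\left\{q\in\X:\ \pair{n}{q-x}>\|q-x\|^2/r\right\}.
$$
This open set lies in $\ball{x}{r}$ and increases with $r$. Together with a
point $q$ it contains the segment $(x,q]$.

Except in Theorem \ref{thm:affine}, $\X$ is a Banach space with modulus of
convexity of power type $2$. Thus there is $\gamma\in(0,1/64]$ such that
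\begin{equation}  \label{in:2conv}
  \left\|\frac{v+w}{2}\right\|\le R-\gamma\frac{\|v-w\|^2}{R},
  \quad\forall R>0,\ \forall v,\,w\in\ball{\nullv}{R}.
\end{equation}
In particular, $\X$ is reflexive. Throughout, $\Y$ is a Banach space.

\begin{remark}  \label{rem:tools}
The following classical results will be used.

(i) If $E\subseteq\X$ is nonempty and closed, the points having a nearest point
in $E$ are dense in $\X$ (Stechkin--Edelstein theorem, see \cite{Edel68}).

(ii) If $F\subseteq\X$ is closed, $q_0\in F$ and $p\in\X$, there is $q\in F$
such that $\|q-p\|\le\|q_0-p\|$ and $\|z-p\|>\|q-p\|-\frac12\|z-q\|$ for all
$z\in F\setminus\{q\}$ (Ekeland principle \cite{Ekel74}).

(iii) A ${\rm C}^1$ mapping whose derivative at $x$ is onto is open at a linear
rate, equivalently metrically regular, around $x$ (Lyusternik--Graves theorem,
see \cite{DonRoc14}).
\end{remark}

\subsection{Uniformly convex sets}

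As in \cite{Uder17}, for $c>0$ the class $\UC_c(\X)$ consists of the closed
convex sets $S\ne\X$, with more than one point, such that
$$
  {\rm B}\left(\frac{x_1+x_2}{2},\,c\|x_1-x_2\|^2\right)\subseteq S,
  \quad\forall x_1,\,x_2\in S.
$$

\begin{definition}  \label{def:cp}
Let $\Omega\subseteq\X$ be open. A mapping $f:\Omega\longrightarrow\Y$ {\it
obeys the convexity principle at} $x_0\in\Omega$ if there are $c,\,r>0$ such
that $f(S)$ is convex for every $S\in\UC_c(\X)$ with $S\subseteq\ball{x_0}{r}$.
\end{definition}

\begin{remark}  \label{rem:cp}
(i) A $\Coneone$ mapping with $\der{f}{x_0}$ onto obeys the principle at $x_0$.
The main theorem of \cite{Uder17} assumes that $f(S)$ is closed, but this is
not needed when $c$ is large. Indeed, let $x_1,\,x_2\in S$, $d=\|x_1-x_2\|$ and
$t\in[0,1]$. By metric regularity, $(1-t)f(x_1)+tf(x_2)$ has a preimage within
$O(t(1-t)d^2)$ of $(1-t)x_1+tx_2$, and $S$ contains the ball of radius
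$2c\min\{t,1-t\}d^2$ around the latter point.

(ii) Definition \ref{def:cp} is unaffected by an equivalent renorming, since
only $c$ and $r$ change. Moreover, $\X$ has an equivalent uniformly smooth norm
that still satisfies (\ref{in:2conv}) for some $\gamma$. We recall the
averaging argument of \cite{JohZiz79}. By \cite{Enfl72}, $\X$ has an equivalent
uniformly smooth norm $|\cdot|$. The norms $(|x|^2+\|x\|^2/k)^{1/2}$ have modulus
of convexity of power type $2$. Equivalently (see \cite{BaCaLi94}), their dual
norms $N_k$ satisfy
$$
  N_k(\xi+\zeta)^2+N_k(\xi-\zeta)^2\le 2N_k(\xi)^2+M_kN_k(\zeta)^2
$$
for some $M_k\ge1$. The norm $N=(\sum_k2^{-k}M_k^{-1}N_k^2)^{1/2}$ satisfies an
inequality of the same kind. If $2N(\xi_j)^2+2N(\zeta_j)^2-N(\xi_j+\zeta_j)^2
\to0$ along bounded sequences, the same holds for each $N_k$. It then holds for
their limit, the uniformly convex norm $|\cdot|_*$, so $\xi_j-\zeta_j\to0$.
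Thus $N$ is uniformly convex, and its predual norm is as required.

(iii) In a uniformly smooth space, each unit vector $e$ has a unique norming
functional $n\in\Sfer^*$, which depends uniformly continuously on $e$. For each
$\theta>0$ there is $\sigma>0$, independent of $e$, such that $\|e-h\|<1$
whenever $0<\|h\|\le\sigma$ and $\pair{n}{h}\ge\theta\|h\|$.
\end{remark}

The principle will be tested only on the spindles
$$
  \Sigma_K(p,q)=\bigcup_{t\in[0,1]}
  {\rm B}\left(p+t(q-p),\,Kt(1-t)\|q-p\|^2\right).
$$
They play the role of the lenses in Vial's theory of strong and weak convexity
\cite{Vial83}.

\begin{lemma}  \label{lem:spindle}
If $0<K\|q-p\|\le1$, then $\Sigma_K(p,q)\in\UC_{2\gamma K}(\X)$.
\end{lemma}

\begin{proof}
The set is closed and bounded. Put $d=\|q-p\|$, $p_t=p+t(q-p)$ and
$R(t)=Kt(1-t)d^2$, so that $R(t)\le1/(4K)$. Take $x=p_s+v$ and $x'=p_t+w$ with
$\|v\|\le R(s)$, $\|w\|\le R(t)$ and, say, $R(s)\ge R(t)$. Let $a=|s-t|d$.
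Write $v=v_1+v_2$ with $\|v_1\|\le R(t)$ and $\|v_2\|\le R(s)-R(t)\le a$, and
let $b=\|v_1-w\|$. Then $\|x-x'\|\le2a+b$. By (\ref{in:2conv}),
$$
  \left\|\frac{v+w}{2}\right\|\le\frac{R(s)+R(t)}{2}-4\gamma Kb^2
  =R\left(\frac{s+t}{2}\right)-\frac{Ka^2}{4}-4\gamma Kb^2.
$$
Since $\gamma\le1/64$, we have $a^2/4+4\gamma b^2\ge2\gamma(2a+b)^2$. Hence the
spindle contains the ball of radius $2\gamma K\|x-x'\|^2$ around $(x+x')/2$.
In particular, it is convex.
\end{proof}

\subsection{Approximately projective mappings}

A function $t\mapsto(\alpha t+\beta)/(\alpha't+\beta')$ will be called {\it
fractional linear on} an interval if its denominator does not vanish there.
Let $D$ be the closed Euclidean disc of radius $3$ around the origin of $\R^2$.

\begin{lemma}  \label{lem:net}
Let $\epsilon>0$ be smaller than a suitable absolute constant, and let
$G=(G_1,G_2):D\longrightarrow\R^2$ be continuous. Suppose that for every nonzero
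linear form $\mu$ on $\R^2$ and every $z\in D$ there is a unit vector $\nu$ such
that, for $z'\in D$ and either choice of sign,
$$
  \pm\,\nu\cdot(z'-z)>\epsilon\quad\Longrightarrow\quad
  \pm\,\mu(G(z')-G(z))>0.
$$
Then there is a fractional linear function $R$ on $[0,1]$ such that, for every
$s\in[0,1]$, one has $R(s)=G_1(z)$ for some $z=(s,0)+O(\epsilon)$. The implied
constant is absolute.
\end{lemma}

\begin{proof}
By hypothesis, the preimage of any line lies in a strip of width $2\epsilon$.

Take $z_1,\dots,z_4$ of norm at most $2$, with $|z_1-z_2|\ge1/10$ and
$|z_3-z_4|\ge1/10$. Assume that the lines $z_1z_2$ and $z_3z_4$ cross at an
angle at least $1/10$, at a point $z$ of norm at most $2$. By the strip property,
$G(z_1)\ne G(z_2)$, $G(z_3)\ne G(z_4)$, and the lines $G(z_1)G(z_2)$ and
$G(z_3)G(z_4)$ are distinct. Let $a_1$ and $a_2$ be affine functions defining
these two lines. Outside an $O(\epsilon)$-neighbourhood of the line $z_1z_2$,
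the function $a_1\circ G$ is positive on one side and negative on the other.
The same holds for $a_2\circ G$ and $z_3z_4$. The Poincar\'e--Miranda theorem,
applied on a parallelogram around $z$, gives the following rule:
\begin{equation}  \label{eq:meet}
  G(z_1)G(z_2)\ \hbox{ and }\ G(z_3)G(z_4)\ \hbox{ meet at }G(z'),
  \ \hbox{ for some }z'=z+O(\epsilon).
\end{equation}

Consider the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$ and its centroid.
By the strip property, no three of the images of these four points are
collinear. Hence there is a projective transformation $\Pi$ that agrees with
$G$ at all four. Say that $z'$ {\it represents} $z$ if $G(z')=\Pi(z)$.
Intersect the medians with the sides, and then with the midlines. By
(\ref{eq:meet}), the three midpoints of the sides and the points
$o_1=(1/4,1/4)$, $o_2=(1/2,1/4)$ have representatives within $O(\epsilon)$.

Let $(s,0)$, with $s\in[0,1]$, be represented by $(s',s'')$, where
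$|s'-s|\le1/100$. The strip property gives $s''=O(\epsilon)$. Project $(s,0)$
from $(0,1)$ to the horizontal midline, and project the result from $o_j$ back
to the base. One obtains $(T_j(s),0)$, where
$$
  T_1(s)=\frac{1-s}{2},\qquad T_2(s)=1-\frac{s}{2}.
$$
Two applications of (\ref{eq:meet}) show that $(T_j(s),0)$ is represented by
$(T_j(s'),0)+O(\epsilon)$. So a horizontal error $\alpha$ becomes at most
$\alpha/2+O(\epsilon)$. Starting from $s=0$, the error therefore stays
$O(\epsilon)$ on the whole orbit under $T_1$ and $T_2$. This orbit is dense in
$[0,1]$. By compactness, every $(s,0)$ with $s\in[0,1]$ has a representative
within $O(\epsilon)$. In particular, $\Pi(s,0)$ is never at infinity, and we
take for $R(s)$ its first coordinate.
\end{proof}

The next lemma is in the spirit of the known relation between cross-ratio
distortion and smoothness (see \cite{HuSul97}).

\begin{lemma}  \label{lem:onedim}
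Given $A,\,a>0$ with $4Aa\le1$, there are $b\in(0,\min\{a,1/4\})$ and $M\ge1$
with the following property. Let $\phi:[-2a,2a]\longrightarrow\R$ be strictly
increasing. Suppose that each compact interval $I\subseteq[-a,a]$ carries a
fractional linear function $R_I$ such that
\begin{equation}  \label{in:moeb}
  \phi(t-A|I|^2)\le R_I(t)\le\phi(t+A|I|^2),\quad\forall t\in I.
\end{equation}
Put $\omega=(\phi(b)-\phi(-b))/(2b)$. Then all difference quotients of $\phi$ on
$[-b,b]$ lie in $[\omega/M,M\omega]$, and
$$
  |\phi(h)+\phi(-h)-2\phi(0)|\le M\omega h^2\log(1/h),\quad\forall h\in(0,b].
$$
\end{lemma}

\begin{proof}
Take $b$ small. Given an interval $J\subseteq[-b,b]$ of length $h$, let $I$ be
the concentric interval of length $h^{2/3}$, and put $\delta=Ah^{4/3}$. Then
$R_I(t-\delta)\le\phi(t)\le R_I(t+\delta)$ on $J$. As $R_I$ has no pole in $I$,
its derivative varies by a factor $1+O(h^{1/3})$ on the $\delta$-enlargement of
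$J$. Hence the difference quotients of $\phi$ over $J$ and over any subinterval
of length at least $h/2$ have ratio $1+O(h^{1/3})$. These errors are summable
along a chain of doubling intervals ending at $[-b,b]$. The first assertion
follows.

Now let $I=[-h,h]$, with $h$ small. By the first assertion and (\ref{in:moeb}),
$\phi-R_I=O(\omega h^2)$ on $I$. Put $\psi(s)=s/(\phi(s)-\phi(0))$, which is
comparable to $1/\omega$. For $s=\pm h,\,\pm h/2$ we get
$$
  \psi(s)=\frac{s}{R_I(s)-R_I(0)}+O(h/\omega).
$$
The fraction is an affine function of $s$. Therefore
$\beta(h)=(\psi(h)-\psi(-h))/h$ satisfies $\beta(h)-\beta(h/2)=O(1/\omega)$.
Summing over dyadic scales gives $\beta(h)=O(\log(1/h)/\omega)$ on $(0,b]$. It
remains to note that $\phi(h)+\phi(-h)-2\phi(0)=-h^2\beta(h)/(\psi(h)\psi(-h))$.
\end{proof}


\section{A converse of the convexity principle}  \label{Sec:3}

The main result is the following alternative.

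\begin{theorem}  \label{thm:main}
Let $f:\Omega\longrightarrow\Y$ be a mapping between Banach spaces, where
$\Omega\subseteq\X$ is nonempty, open and connected. Suppose that:
\begin{itemize}
\item[(i)] $\X$ has modulus of convexity of power type $2$;
\item[(ii)] $f$ is continuous;
\item[(iii)] $f$ obeys the convexity principle at each point of $\Omega$.
\end{itemize}
Then at least one of the following assertions holds:
\begin{itemize}
\item[(a)] each point of $\Omega$ has a neighbourhood whose image is contained
in a $\sigma$-compact set;
\item[(b)] $f$ is Fr\'echet differentiable on $\Omega$, there is a linear
subspace $V\subseteq\Y$ such that
$$
  \der{f}{x}(\X)=V\quad\hbox{and}\quad f(\Omega)\subseteq f(x)+V,
  \quad\forall x\in\Omega,
$$
and each point has a neighbourhood on which, for some $L>0$,
$$
  \|\der{f}{x}-\der{f}{x'}\|\le L\|x-x'\|\log\frac{1}{\|x-x'\|}.
$$
\end{itemize}
\end{theorem}

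Fix a point of $\Omega$ and move it to the origin. By Remark \ref{rem:cp} (ii),
the norm may be taken uniformly smooth. By Lemma \ref{lem:spindle}, for some $K$
all spindles $\Sigma_K(p,q)$ with tips near $\nullv$ have convex images.
Multiplying the norm by $K$, we may assume that $K=1$, and we write
$\Sigma=\Sigma_1$. This leads to the following setting, which is all that the
next four lemmas use.

\begin{itemize}
\item[(H)] The norm of $\X$ is uniformly smooth and satisfies (\ref{in:2conv}),
$0<\rho\le\gamma/100$, $f$ is continuous and bounded on
$\ball{\nullv}{20\rho}$, and
$$
  [f(p),f(q)]\subseteq f(\Sigma(p,q)),\quad\forall p,\,q\in\ball{\nullv}{10\rho}.
$$
\end{itemize}

Preimages under $f$ are taken in $\ball{\nullv}{20\rho}$. For $\ell\in\Y^*$ we
put $u_\ell=\ell\circ f$. The first lemma is a unique continuation property.

\begin{lemma}  \label{lem:cont}
Let $H\subseteq\Y$ be an affine subspace, not necessarily closed, and let
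$z_0\in\ball{\nullv}{2\rho}$. Suppose that $f$ maps a neighbourhood of $z_0$
into $H$ and is constant on no neighbourhood of $z_0$. Then
$f(\inte\ball{z_0}{3\rho})\subseteq H$.
\end{lemma}

\begin{proof}
Let $U=\inte f^{-1}(H)$ and suppose that $\dist{z_0}{\X\setminus U}<3\rho$. By
Remark \ref{rem:tools} (i), some point $z_1$ has a nearest point $z$ in
$\X\setminus U$, with $s=\|z-z_1\|<3\rho$ and $\|z_1-z_0\|<s/4$. Choose
$a\in\ball{z_1}{s/4}$ with $f(a)\ne f(z)$.

Let $x$ be close to $z$. A point of $\Sigma(a,x)$ with parameter $t$ has distance
from $z_1$ at most
$$
  (1-t)\frac s4+t(s+\|x-z\|)+4(1-t)s^2\le s-(1-t)\frac s2+\|x-z\|.
$$
So either this point lies in $U$, or $1-t\le2\|x-z\|/s$. In the latter case it
lies within $7\|x-z\|$ of $z$, and its image is close to $f(z)$. By (H), the
points of $[f(a),f(x)]$ near $f(a)$ must then belong to $f(U)\subseteq H$. Hence
$f(x)\in H$ for all $x$ near $z$, contrary to $z\notin U$.
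\end{proof}

Say that a set $E$ {\it surrounds} a point $x$ if $E$ meets $P(x,n,\rho)$ for
every $n\in\Sfer^*$. The next lemma is the key step. It passes from spindles to
arbitrary paths.

\begin{lemma}  \label{lem:exc}
Let $C\subseteq\Y$ be closed and convex, and let $E=f^{-1}(C)$. Let
$\Gamma:[0,1]\longrightarrow\ball{\nullv}{3\rho}$ be a continuous path with
endpoints in $E$. Suppose that each $\Gamma(t)$, $0<t<1$, lies outside $E$ and
is surrounded by $E$. Then $f(\Gamma(0))=f(\Gamma(1))$.
\end{lemma}

\begin{proof}
For $p,\,q\in E\cap\ball{\nullv}{10\rho}$ we have
$[f(p),f(q)]\subseteq f(\Sigma(p,q)\cap E)$. Therefore
\begin{equation}  \label{eq:tips}
  \Sigma(p,q)\cap E=\{p,q\}\quad\Longrightarrow\quad f(p)=f(q).
\end{equation}

We claim that each $x=\Gamma(t)$, $0<t<1$, has an open neighbourhood $U_x$ such
that $f$ takes one and the same value at all nearest points in $E$ of all points
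of $U_x$. This implies the lemma. Indeed, by Remark \ref{rem:tools} (i) that
value is well defined and locally constant in $t$, hence constant. Nearest
points of points close to an endpoint of $\Gamma$ are close to that endpoint. So
the constant equals both $f(\Gamma(0))$ and $f(\Gamma(1))$.

Suppose that the claim fails at $x$, and let $\delta=\dist{x}{E}\in(0,\rho]$.
There are $x_k,\,x_k'\to x$ with nearest points $p_k,\,p_k'\in E$ such that
$f(p_k)\ne f(p_k')$. The open balls $B_k$, $B_k'$ with centers $x_k$, $x_k'$ and
radii $\delta_k=\|x_k-p_k\|$, $\delta_k'=\|x_k'-p_k'\|$ miss $E$, and both radii
tend to $\delta$. We may assume that $d_k=\|p_k-p_k'\|$ converges. In what
follows $k$ is large, and we write $p=p_k$, $p'=p_k'$.

\smallskip\noindent{\it Case 1: $\lim d_k>0$.}
Both $p$ and $p'$ lie within $\delta+o(1)$ of $x_k$, and $\gamma/\delta\ge100$.
By (\ref{in:2conv}), their midpoint lies within $\delta_k-d_k^2$ of $x_k$. For
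$0<t\le1/2$, the point $p+t(p'-p)$ then lies within $\delta_k-2td_k^2$ of $x_k$,
so the corresponding ball of the spindle is contained in $B_k$. Symmetrically,
the balls with $1/2\le t<1$ are contained in $B_k'$. Now (\ref{eq:tips}) gives
$f(p)=f(p')$, a contradiction.

\smallskip\noindent{\it Case 2: $d_k\to0$.}
We shall join both $p$ and $p'$ to a third point of $E$. Let $n_p$ and $n_{p'}$
be the norming functionals of $x_k-p$ and $x_k'-p'$. By Remark \ref{rem:cp}
(iii), $\|n_p-n_{p'}\|\to0$, and there is $\sigma>0$, independent of $k$, such
that for $a\in\{p,p'\}$
\begin{equation}  \label{eq:free}
  0<\|h\|\le\sigma,\quad\pair{n_a}{h}\ge\frac\delta2\|h\|
  \quad\Longrightarrow\quad a+h\notin E.
\end{equation}
Define
$$
  \chi(h)=\pair{n_p}{h}-\delta\|h\|-\frac{\|h\|^2}{9\rho},\qquad
  F=\{q\in E\setminus\{p\}:\ \chi(q-p)\ge0\}.
$$
By (\ref{eq:free}), $\|q-p\|>\sigma$ on $F$, so $F$ is closed. Take
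$q_0\in E\cap P(x,n_p,\rho)$ and let $s=\|q_0-x\|\in[\delta,\rho]$. Then
$\|q_0-p\|\le3s$ and $\pair{n_p}{q_0-p}\ge s^2/\rho+\delta-o(1)$. Hence
$q_0\in F$. Let $q\in F$ be given by Remark \ref{rem:tools} (ii). Put $h=q-p$ and
$d=\|h\|\in(\sigma,3\rho]$.

Fix $a\in\{p,p'\}$. Any point of $\Sigma(a,q)$ other than its tips has the form
$$
  z=a+t(q-a)+w,\qquad 0<t<1,\quad\|w\|\le2t(1-t)d^2.
$$
We show that $z\notin E$.

If $td\le\sigma/2$, write $z-a=t(h+w')$, where $\|w'\|\le d_k+2d^2$. Then
$\|h+w'\|\le3d/2$. Since $\chi(h)\ge0$, we also have
$\pair{n_a}{h+w'}\ge\delta d-o(1)\ge3\delta d/4$. So (\ref{eq:free}) applies.

If $td>\sigma/2$, then $d_k\le\sigma^2/2\le td^2$. Hence $z-p=th+w''$ with
$\|w''\|\le3t(1-t)d^2$; in particular, $z\ne p$. The function $\chi$ is
$2$-Lipschitz on $\ball{\nullv}{4\rho}$, and
$\chi(th)=t\chi(h)+t(1-t)d^2/(9\rho)$. It follows that $\chi(z-p)\ge0$. Moreover,
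$$
  \|z-p\|\le d-(1-t)d(1-3d),\qquad\|z-q\|\le(1-t)d(1+3d),
$$
so that $\|z-p\|\le d-\frac12\|z-q\|$. By the choice of $q$, we get $z\notin F$,
and therefore $z\notin E$.

Now (\ref{eq:tips}) yields $f(p)=f(q)=f(p')$, again a contradiction.
\end{proof}

Let $u=u_\ell$, $m\in\R$ and $W\subseteq\ball{\nullv}{3\rho}$. Say that {\it the
excursions of $u$ below $m$ are closed in $W$} if $f$ takes equal values at the
endpoints of every path in $W$ along which $u=m$ at the endpoints and $u<m$ in
between. Lemma \ref{lem:exc}, applied to a half-space, produces this property.
A second application, to lines, turns it into a bound on the range.

\begin{lemma}  \label{lem:span}
Let the excursions of $u$ below $m$ be closed in a convex set
$W\subseteq\ball{\nullv}{3\rho}$. Let $a,\,b\in W$ and let $O\subseteq W$ be a
convex neighbourhood of $a$. Suppose that:
\begin{itemize}
\item[(i)] $u(b)=m$, and $u<m$ on $O\cup[a,b)$;
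\item[(ii)] $W\cap\{u\ge m\}$ surrounds each point of $O\cup[a,b)$.
\end{itemize}
Then $f(O)\subseteq\aff f([a,b])$.
\end{lemma}

\begin{proof}
Let $x\in O\cup[a,b)$ and $n\in\Sfer^*$. Take $q\in W\cap P(x,n,\rho)$ with
$u(q)\ge m$, and let $q'$ be the first point of $[x,q]$ where $u=m$. Then
$q'\in P(x,n,\rho)$. The broken line through $b$, $a$, $x$, $q'$ is an excursion
below $m$, so $f(q')=f(b)$. Thus the single fibre $f^{-1}(f(b))$ surrounds each
point of $O\cup[a,b)$.

Now fix $x\in O$. By (i), $f(x)\ne f(b)$. Let $C$ be the line through these two
points. It suffices to find in $C$ a point of $f([a,b])$ other than $f(b)$. If
$f(a)\in C$, we are done. Otherwise, let $x'$ and $b'$ be the first points of
$f^{-1}(C)$ on $[a,x]$ and on $[a,b]$. Since $f^{-1}(C)$ contains the above
fibre, Lemma \ref{lem:exc} applies to the broken line through $x'$, $a$, $b'$.
It gives $f(b')=f(x')$, and $f(x')\ne f(b)$ because $x'\in O$.
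\end{proof}

Let $0<r\le\rho$. Call $p\in\ball{\nullv}{2\rho}$ an {\it $r$-pit} of $u$ if
there is $\eta>0$ such that, for every $n\in\Sfer^*$, the set
$$
  P_\eta(p,n,r)=\left\{q:\ \pair{n}{q-p}\ge\|q-p\|^2/r+\eta\right\}
$$
contains a point where $u\ge u(p)+\eta$. Every $r$-pit is a $\rho$-pit. By
continuity, an $r$-pit is the center of an open ball $O$ such that, for some
$m_1\in\R$,
\begin{equation}  \label{eq:pit}
  u(x)<m_1\quad\hbox{and}\quad P(x,n,r)\cap\{u\ge m_1\}\ne\varnothing,
  \quad\forall x\in O,\ \forall n\in\Sfer^*.
\end{equation}

\begin{lemma}  \label{lem:normal}
Let $T\subseteq\ball{\nullv}{2\rho}$ contain no $r$-pit of $u$ or of $-u$.
Suppose that $u$ is constant on no nonempty relatively open subset of $T$. Then
there is a mapping $n:T\longrightarrow\Sfer^*$ such that
\begin{equation}  \label{in:hoelder}
  \|n(p)-n(p')\|\le16\sqrt{\|p-p'\|/r},\quad\forall p,\,p'\in T,
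\end{equation}
and such that, for $p\in T$ and $q_\pm\in P(p,\pm n(p),r)$,
\begin{equation}  \label{in:sides}
  u(q_-)\le u(p)\le u(q_+)\quad\hbox{and}\quad u(q_-)<u(q_+).
\end{equation}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}  \label{eq:disj}
  P_\eta(x,n,r)\cap P_\eta(x',-n',r)=\varnothing\quad\Longrightarrow\quad
  \|n-n'\|\le16\sqrt{(\|x-x'\|+\eta)/r}.
\end{equation}
Put $\theta=\|n-n'\|/4$. For $t\in[0,1]$, the norm of $tn-(1-t)n'$ is at least
$|2t-1|$ and at least $2\theta-|2t-1|$, hence at least $\theta$. By separation,
there is a unit vector $v$ with $\pair{n}{v}\ge\theta$ and
$\pair{n'}{v}\le-\theta$. If $\|x-x'\|+\eta\le\theta^2r/16$, then
$x+(\theta r/8)v$ belongs to both sets. This proves (\ref{eq:disj}).

Given $p\in T$, choose $a_k,\,b_k\in T$ tending to $p$ and numbers $m_k$ with
$u(a_k)<m_k<u(b_k)$. As $a_k$ is not an $r$-pit of $u$ and $b_k$ is not one of
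$-u$, there are $\eta_k\to0^+$ and $n_k,\,n_k'\in\Sfer^*$ such that
$$
  u>m_k\ \hbox{ on }P_{\eta_k}(b_k,n_k,r),\qquad
  u<m_k\ \hbox{ on }P_{\eta_k}(a_k,-n_k',r).
$$
If $m_j\ge m_k$, the first set with index $j$ misses the second with index $k$.
By (\ref{eq:disj}), $\|n_j-n_k'\|\to0$ as $j,\,k\to\infty$ along such pairs,
which include the pairs $j=k$. Hence both sequences converge to a common limit
$n(p)$. For large $k$, the points $q_+$ and $q_-$ lie in the first and in the
second set, respectively. Since $m_k\to u(p)$, we obtain (\ref{in:sides}). The
same comparison between the sequences attached to $p$ and to $p'$ gives
(\ref{in:hoelder}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a point {\it thick} if none of its neighbourhoods is mapped into a
$\sigma$-compact set. Thick points form a closed subset of $\Omega$, which is
nonempty if (a) fails. We shall prove that each thick point has a neighbourhood
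that consists of thick points and on which (b) holds. Since $\Omega$ is
connected, this gives the theorem.

Let $\nullv$ be thick, and assume (H). By Lemma \ref{lem:cont}, the closed linear
span of $f(\ball{\nullv}{r})-f(\nullv)$ is the same for all $r<3\rho$. We divide
$\rho$ by $10$, subtract $f(\nullv)$ from $f$, and replace $\Y$ by this span,
which is infinite-dimensional.

Let $Z$ be the closed set of points of $\ball{\nullv}{10\rho}$ having no
neighbourhood on which $f$ is constant, and let
$Z_0=Z\cap\inte\ball{\nullv}{2\rho}$. Then $\nullv\in Z_0$, and Lemma
\ref{lem:cont} gives the following property.
\begin{itemize}
\item[(T)] Every point of $Z_0$ is thick, and no $u_\ell$ with $\ell\ne0$ is
constant near it.
\end{itemize}
On any segment, $u_\ell$ takes only countably many values outside $Z$.
Consequently, for $\ell\ne0$, the function $u_\ell$ is constant on no nonempty
relatively open subset of $Z_0$.

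\smallskip\noindent{\it First part: there are no pits.}
Suppose that $p\in Z_0$ is a $\rho$-pit of $u=u_\ell$. By (\ref{eq:pit}) and
Lemma \ref{lem:exc}, the excursions of $u$ below every level are closed in some
open ball $W\subseteq\inte\ball{\nullv}{2\rho}$ around $p$. If $W\cap Z_0$
contains a $\rho$-pit of $-u$, we rename that point $p$ and shrink $W$ around
it, so that the excursions of $-u$ are closed in $W$ as well. Choose $r\le\rho$
with $\ball{p}{3r}\subseteq W$, and let $T=Z_0\cap\inte\ball{p}{r}$.

The set $T$ contains no $r$-pit of $u$. Otherwise, (\ref{eq:pit}) holds on an
open ball $O_1\subseteq\ball{p}{r}$ centered at a point of $T$. Pick
$a\in Z_0\cap O_1$ and $b\in O_1$ with $u(a)<u(b)=m$, and replace $b$ by the first
point of $[a,b]$ at level $m$. The sets $P(x,n,r)$ with $x\in O_1$ lie in $W$.
So Lemma \ref{lem:span} shows that a neighbourhood of $a$ is mapped into the
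$\sigma$-compact set $\aff f([a,b])$, contrary to (T). Nor does $T$ contain an
$r$-pit of $-u$: either $W\cap Z_0$ contains no $\rho$-pit of $-u$, or the same
argument applies.

Lemma \ref{lem:normal} now provides a mapping $n$ on $T$. Consider the open cone
$$
  \mathcal K=\{h\in\X:\ \pair{n(p)}{h}>\|h\|/2\}.
$$
For $x$ near $p$ and $h\in\mathcal K$, we have $u(x+th)\ge u(x)$ for small
$t>0$. This follows from (\ref{in:hoelder}) and (\ref{in:sides}) if $x\in Z$,
and is trivial otherwise. Being continuous, $u$ is therefore nondecreasing along
all segments near $p$ with direction in $\mathcal K$. If $u$ is constant on such
a segment, then by monotonicity it is constant near each inner point of the
segment. By (T) these points lie outside $Z$, so $f$ is constant on the segment.

Take a short vector $e\in\mathcal K$. For $x$ close to $p$, both pieces of the
broken line from $p-e$ through $x$ to $p+e$ have directions in $\mathcal K$. Let
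$x'$ be the first point of this broken line where $u=u(x)$, and let $x''$ be the
first such point of $[p-e,p+e]$. Then $f(x)=f(x')$. Also $f(x')=f(x'')$, because
either $x'=x''=p-e$, or these points are the ends of an excursion through
$p-e$. Thus a neighbourhood of $p$ is mapped into the compact set
$f([p-e,p+e])$, contrary to (T).

Hence $Z_0$ contains no $\rho$-pit of any $u_\ell$. For each $\ell\ne0$, Lemma
\ref{lem:normal} gives $n_\ell:Z_0\longrightarrow\Sfer^*$ satisfying
(\ref{in:hoelder}) and (\ref{in:sides}) with $r=\rho$.

\smallskip\noindent{\it Second part: $f$ is nowhere locally constant near
$\nullv$.}
Let $p\in Z_0$ and $\|e\|=1$. Put $s=\rho/100$, and choose $\lambda\ne0$ in
$\Y^*$ that annihilates $f(p+se)-f(p-se)$. The strict inequality in
(\ref{in:sides}) forces
\begin{equation}  \label{in:transv}
  |\pair{n_\lambda(p)}{e}|\le1/100.
\end{equation}

Suppose that $\inte\ball{\nullv}{\rho}\not\subseteq Z$. By Remark
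\ref{rem:tools} (i), some $x\in\inte\ball{\nullv}{\rho}\setminus Z$ has a nearest
point $p$ in $Z$. Then $p\in Z_0$, and $f=f(p)$ on the open ball $B$ with center
$x$ and radius $\|p-x\|$. Let $\nu$ be the norming functional of $p-x$, and let
$\ell\ne0$. There are $p_k\in Z_0$ tending to $p$ such that
$u_\ell(p_k)-u_\ell(p)$ has a constant sign $\pm$. By (\ref{in:sides}), the sets
$P(p_k,\pm n_\ell(p_k),\rho)$ miss $B$. By (\ref{in:hoelder}), so does
$P(p,\pm n_\ell(p),\rho)$. As the norm is smooth, this means that
$n_\ell(p)=\pm\nu$. Since $\ell$ is arbitrary, we contradict (\ref{in:transv})
for $e=(p-x)/\|p-x\|$.

Thus $\inte\ball{\nullv}{\rho}\subseteq Z_0$, and all points of this ball are
thick. For $x,\,z$ in this ball we have, moreover,
\begin{equation}  \label{in:strict}
  z\in P(x,\pm n_\ell(x),\rho)\quad\Longrightarrow\quad
  \pm(u_\ell(z)-u_\ell(x))>0.
\end{equation}
Indeed, if $u_\ell(z)=u_\ell(x)$, then $z$ is a local extremum point of $u_\ell$.
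By (\ref{in:sides}) at $z$, the function $u_\ell$ is then constant on a nonempty
open subset of the ball, contrary to (T).

\smallskip\noindent{\it Third part: smoothness.}
From now on, constants do not depend on the functionals, base points and
directions involved. Let $\ell\ne0$, and let $e$ be a unit vector with
$\pair{n_\ell(\nullv)}{e}\ge1/2$. Choose $\lambda$ as in (\ref{in:transv}) for
$p=\nullv$. Take a unit vector normed by $n_\lambda(\nullv)$ and subtract a
suitable multiple of $e$ from it. This gives $e'$ with
$$
  \|e'\|\le3,\qquad\pair{n_\ell(\nullv)}{e'}=0,\qquad
  \pair{n_\lambda(\nullv)}{e'}\ge98/100.
$$
By (\ref{in:hoelder}), there is $\rho_1\in(0,\rho/100)$ such that
$\|n_\mu(x)-n_\mu(\nullv)\|\le1/100$ for all $\mu\ne0$ and
$x\in\ball{\nullv}{\rho_1}$. Fix such an $x$, and let
$\mu=\alpha\ell+\beta\lambda$ with $(\alpha,\beta)\ne(0,0)$. Choose signs
$\sigma,\,\sigma'$ with $\sigma\alpha\ge0$ and $\sigma'\beta\ge0$, and put
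$w=\sigma e+\sigma'e'$. Both $\sigma n_\ell(x)$ and $\sigma'n_\lambda(x)$ are
positive on $\ball{w}{1/4}$. By (\ref{in:strict}), $u_\mu(x+tw')>u_\mu(x)$ for
each $w'$ in that ball and all small $t>0$. Hence $\mu\ne0$, and $n_\mu(x)$ is
nonnegative on $\ball{w}{1/4}$. It follows that
\begin{equation}  \label{in:slice}
  |\pair{n_\mu(x)}{e}|+|\pair{n_\mu(x)}{e'}|\ge\pair{n_\mu(x)}{w}\ge1/4.
\end{equation}

Take $a>0$ small. For $x\in\ball{\nullv}{a}$ and
$I=[t_0,t_0+h]\subseteq[-a,a]$, define
$$
  G(z)=(u_\ell,u_\lambda)(x+t_0e+hz_1e+hz_2e'),\quad z\in D.
$$
By (\ref{in:strict}) and (\ref{in:slice}), $G$ satisfies the hypothesis of Lemma
\ref{lem:net} with $\epsilon=O(h)$. So there is a fractional linear function
$R_I$ on $I$ such that each $R_I(t)$ is the value of $u_\ell$ at a point within
$O(h^2)$ of $x+te$. Apply (\ref{in:strict}) at that point, where
$\pair{n_\ell}{e}\ge49/100$. We find that $\phi(t)=u_\ell(x+te)$ satisfies
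(\ref{in:moeb}) with a fixed $A$. It is strictly increasing by
(\ref{in:strict}). After a further reduction of $a$, Lemma \ref{lem:onedim}
applies with fixed $b$ and $M$. Since $f$ is bounded, $\omega=O(\|\ell\|)$.

Write $\Delta_vu(x)=u(x+v)+u(x-v)-2u(x)$ and $\varpi(s)=s^2\log(1/s)$. We have
shown that
\begin{equation}  \label{in:second}
  |\Delta_vu_\ell(x)|=O(\|\ell\|\,\varpi(\|v\|))
\end{equation}
for $x\in\ball{\nullv}{a}$ and all small $v$ with
$|\pair{n_\ell(\nullv)}{v}|\ge\|v\|/2$. To remove the last restriction, let
$e_0$ be a unit vector normed by $n_\ell(\nullv)$, and put $w=6\|v\|e_0$. Let
$\kappa_{\pm1}=1$ and $\kappa_0=-2$. Summing
$\kappa_i\kappa_ju_\ell(x+iw+jv+ijw/2)$ over $i,\,j\in\{-1,0,1\}$ in the two
possible orders gives
$$
  \sum_i\kappa_i\,\Delta_{v+iw/2}\,u_\ell(x+iw)
  =\sum_j\kappa_j\,\Delta_{(1+j/2)w}\,u_\ell(x+jv).
$$
The term with $i=0$ is $-2\Delta_vu_\ell(x)$, and all other steps satisfy the
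restriction. Hence (\ref{in:second}) holds for $x\in\ball{\nullv}{a/2}$ and all
small $v$. Taking the supremum over unit functionals, we get
$\|\Delta_vf(x)\|=O(\varpi(\|v\|))$.

By telescoping, the limit $\Lambda_xv=\lim_k2^k(f(x+2^{-k}v)-f(x))$ exists for
$x$ near $\nullv$, and for small $v$
\begin{equation}  \label{in:taylor}
  \|f(x+v)-f(x)-\Lambda_xv\|=O(\varpi(\|v\|)).
\end{equation}
The bound on second differences also gives
$\Lambda_xv+\Lambda_xv'=2\Lambda_x((v+v')/2)=\Lambda_x(v+v')$. Being additive
and bounded near the origin, $\Lambda_x$ is a bounded linear operator. So it is
the Fr\'echet derivative $\der{f}{x}$. For $\|v\|=\|x-x'\|$, expand
$f(x'+v)-f(x')$ by (\ref{in:taylor}) at both $x$ and $x'$. This yields
$\|(\Lambda_x-\Lambda_{x'})v\|=O(\varpi(\|v\|))$, which is the log-Lipschitz
estimate in (b).

\smallskip\noindent{\it Fourth part: the range of the derivative.}
Let $r_1=b/20$, with $b$ small enough for $f$ to be differentiable on
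$\ball{\nullv}{2r_1}$. Denote by ${\rm osc}(\ell)$ the oscillation of $u_\ell$
on this ball, and let $x\in\ball{\nullv}{r_1}$. For $z\in\ball{\nullv}{2r_1}$,
(\ref{in:strict}) at $z$ gives $u_\ell(x-be_0)<u_\ell(z)<u_\ell(x+be_0)$. By Lemma
\ref{lem:onedim},
$$
  {\rm osc}(\ell)\le2bM\|\der{f}{x}^*\ell\|.
$$
On the other hand, $\der{f}{x}^*\ell$ is a nonnegative multiple of $n_\ell(x)$,
by (\ref{in:strict}). Comparing the derivative along $e_0$ with the difference
quotient over $[x,x+r_1e_0]$, we obtain
$$
  \|\der{f}{x}^*\ell\|\le2\pair{\der{f}{x}^*\ell}{e_0}
  \le\frac{2M^2}{r_1}\,{\rm osc}(\ell).
$$
The set $\der{f}{x}(\B)$ is convex and weakly compact, and its support function
is $\ell\mapsto\|\der{f}{x}^*\ell\|$. By separation, a fixed multiple of this set
contains both $f(x')-f(x)$ and $\der{f}{x'}(\B)$, for every
$x'\in\ball{\nullv}{r_1}$. Thus (b) holds near $\nullv$, and the proof is
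complete.
\end{proof}

In an infinite-dimensional Banach space, $\sigma$-compact sets have empty
interior by the Baire theorem. This leads to the announced open mapping theorem.

\begin{corollary}  \label{cor:omt}
In addition to the hypotheses of Theorem \ref{thm:main}, let $\Y$ be
infinite-dimensional, and suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] for some $x_0\in\Omega$, the image of every neighbourhood of $x_0$
has nonempty interior;
\item[(ii)] $\X$ is separable and $f(\Omega)$ has nonempty interior.
\end{itemize}
Then $f$ has a locally log-Lipschitz derivative, $\der{f}{x}$ is onto for every
$x\in\Omega$, and $f$ is open at a linear rate around every point.
\end{corollary}

\begin{proof}
Condition (i) excludes (a) directly. Under (ii), assertion (a) and the
Lindel\"of property would place $f(\Omega)$ in a $\sigma$-compact set. So (b)
holds in both cases, and $V=\Y$ because $V$ has an interior point. Remark
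\ref{rem:tools} (iii) gives the last assertion.
\end{proof}

Uniformly convex sets have nonempty interior. Suppose, then, that $\Y$ is
infinite-dimensional and that a continuous mapping sends all sets of
$\UC_c(\X)$ near $x_0$ onto uniformly convex sets, as in the conclusion of the
main theorem of \cite{Uder17}. By Corollary \ref{cor:omt} (i), the mapping is
smooth near $x_0$ and $x_0$ is a regular point. The following examples show the
role of the hypotheses.

\begin{example}
(i) {\it The target cannot be the plane.} By \cite[Theorem A]{Pasz24}, there is a
continuous curve $\Gamma:[0,1]\longrightarrow\R^2$ that maps each nondegenerate
interval onto a convex set with nonempty interior. For $x^*\in\Sfer^*$, let
$f(x)=\Gamma(\pair{x^*}{x})$ on the slab $\{0<x^*<1\}$. This mapping satisfies
all the other hypotheses of Corollary \ref{cor:omt} (i). It is open on no
nonempty open set, since otherwise the image of some compact interval would be a
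planar convex body with at most two boundary points.

(ii) {\it Balls are not enough.} Let $\X=\Y=l^2\times\R$ with the Hilbert norm,
and let $f(x,t)=(x,|t|)$. If the center of a ball $B$ has $t\ge0$, then
$f(B)=B\cap\{t\ge0\}$. By symmetry, every ball has a convex image with nonempty
interior. Yet $f$ is neither open nor differentiable at the points with $t=0$.

(iii) {\it Separability is needed in Corollary \ref{cor:omt} (ii).} Let $\X$ be a
Hilbert space with an orthonormal basis $(e_y)_{y\in\Y}$, and let
$f(x)=\sum_y\max\{0,1-4\|x-e_y\|\}\,y$. This mapping is continuous and onto.
Locally it takes its values in a line, so it obeys the convexity principle and
is not open.
\end{example}


\section{Applications}  \label{Sec:4}

\subsection{Mappings preserving all convex sets}

When all segments have convex images, the lemmas of Section \ref{Sec:3} can be
used on finite-dimensional subspaces. No assumption on the geometry of the
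domain is then needed. We use the following result of P\'ales
\cite[Corollary]{Pale12}. Let $f$ be a mapping between real vector spaces whose
range is not contained in a line. If $f((a,b))\subseteq(f(a),f(b))$ for all $a$
and $b$, with the convention $(y,y)=\{y\}$, then $f$ is affine.

\begin{theorem}  \label{thm:affine}
Let $\X$ be any normed space and let $\Y$ be a Banach space. Let
$f:\X\longrightarrow\Y$ be continuous and map each segment onto a convex set.
Then either $f$ is affine, or $f(\X)\subseteq\aff f([a,b])$ for some
$a,\,b\in\X$. In particular, $f$ is affine if $\Y$ is infinite-dimensional and
$f(\X)$ has nonempty interior.
\end{theorem}

\begin{proof}
Suppose first that $f([x_1,x_2])\ne[f(x_1),f(x_2)]$ for some $x_1,\,x_2$. By
separation, there are $u=u_\ell$ and $m$ such that $u>m$ at $x_1$ and $x_2$,
while $u<m$ somewhere between them. Choose $a,\,b\in[x_1,x_2]$ such that
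$u(b)=m$, $u<m$ on $[a,b)$, and $u$ is not constant near $a$ on $[x_1,x_2]$. Let
$B_1$ and $B_2$ be open balls of equal radius around $x_1$ and $x_2$ on which
$u>m$, and let $W$ be their convex hull. Let $O\subseteq W$ be a closed ball
around $a$ on which $u<m$.

Let $F$ be any finite-dimensional subspace containing $x_1$ and $x_2$, with a
Euclidean norm $|\cdot|$. The restriction of $f$ to $F$ satisfies (H), with one
and the same $\rho$, for each norm $\tau|\cdot|$, $\tau>0$. For small $\tau$,
the set $W\cap F$ lies in $\ball{\nullv}{\rho}$. Moreover, $W\cap F$ is the open
convex hull of $(B_1\cup B_2)\cap F$. So, given a compact subset of $W\cap F$,
the set $(B_1\cup B_2)\cap F$ surrounds all its points once $\tau$ is small
enough.

By Lemma \ref{lem:exc}, the excursions of $u$ below $m$ are therefore closed in
$W\cap F$. By Lemma \ref{lem:span}, $f(O\cap F)\subseteq\aff f([a,b])$. Lemma
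\ref{lem:cont}, with $\tau\to0$, extends this inclusion to $f(F)$. As $F$ is
arbitrary, the second alternative holds.

Suppose now that $f([x_1,x_2])=[f(x_1),f(x_2)]$ for all $x_1,\,x_2$. If the
range lies in a line, the second alternative is clear. Otherwise we verify the
hypothesis of P\'ales. If it fails, there are $a,\,b$ with $f(a)\ne f(b)$ such
that the last point $p$ of $[a,b]$ with $f(p)=f(a)$ differs from $a$. Choose
$z$ with $f(z)$ outside the line through $f(a)$ and $f(b)$. Then $a$, $b$, $z$
are not collinear. Let $q$ be the last point of $[z,b]$ with $f(q)=f(z)$. The
segments $[a,q]$ and $[z,p]$ have exactly one common point $x$.

For $p'\in(p,b]$, the common point of $[a,q]$ and $[z,p']$ is mapped into
$$
  [f(a),f(z)]\cap[f(z),f(p')]=\{f(z)\}.
$$
Letting $p'\to p$, we get $f(x)=f(z)$. In the same way, the segments $[a,q']$
with $q'\in(q,b]$ give $f(x)=f(a)$. This contradiction shows that $f$ is affine.

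The last assertion follows because $\aff f([a,b])$ is $\sigma$-compact.
\end{proof}

\subsection{Constrained optimization}

Let $\X$ again have modulus of convexity of power type $2$. Consider the problem
$$
  \min_{x\in\Omega}\varphi(x)\quad\hbox{subject to}\quad g(x)\in C,
  \leqno(\mathcal P)
$$
where $\Omega\subseteq\X$ is open and connected, $\varphi:\Omega\longrightarrow\R$,
$g:\Omega\longrightarrow\Y$ and $C\subseteq\Y$. In \cite{Uder17}, strong duality
for the restrictions of $(\mathcal P)$ to small uniformly convex sets is derived
from the convexity of their images under $(\varphi,g)$. This is done near regular
points of $(\varphi,g)$, which are never local solutions of $(\mathcal P)$. One
may ask whether the same convexity can occur at a solution, or for nonsmooth
data. For infinite-dimensional constraints, the next result shows that it occurs
at a solution only in a trivial case, and never for nonsmooth data.

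\begin{corollary}
With reference to $(\mathcal P)$, suppose that:
\begin{itemize}
\item[(i)] $(\varphi,g):\Omega\longrightarrow\R\times\Y$ is continuous and obeys
the convexity principle at each point of $\Omega$;
\item[(ii)] $\Y$ is infinite-dimensional and, for some $x_0\in\Omega$, the image
under $g$ of every neighbourhood of $x_0$ has nonempty interior.
\end{itemize}
Then $\varphi$ and $g$ are of class ${\rm C}^1$, and $\der{g}{x}$ is onto for
every $x\in\Omega$. Moreover, either $(\mathcal P)$ has no local solution, or
there is $y^*\in\Y^*$ such that the Lagrangian $\varphi+\pair{y^*}{g}$ is
constant on $\Omega$.
\end{corollary}

\begin{proof}
By (ii), assertion (a) of Theorem \ref{thm:main} fails for $(\varphi,g)$. So (b)
holds, with a subspace $V\subseteq\R\times\Y$ whose projection on $\Y$ has an
interior point. Hence each $\der{g}{x}$ is onto.

If $(1,\nullv)\in V$, then $V=\R\times\Y$ and $(\varphi,g)$ is open. Near any
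point, $\varphi$ can then be decreased without changing $g$, so there is no local
solution.

If $(1,\nullv)\notin V$, then $\der{\varphi}{x_0}$ vanishes on the kernel of the
surjection $\der{g}{x_0}$. Thus $\der{\varphi}{x_0}=-y^*\circ\der{g}{x_0}$ for some
$y^*\in\Y^*$. The functional $(1,y^*)$ annihilates $V$, and $V$ contains all
increments of $(\varphi,g)$.
\end{proof}


\end{document}
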